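# A Logarithmic Gap between Time- and Event-Triggered Consensus with Reset Inputs on Multi-Hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meister, Dürr and Allgöwer studied consensus of $N$ noisy single integrators on one collision channel. They found that a high load and a large number of agents both favor time-triggering over level-triggering. We keep their control input, which resets a receiver to the state sampled by the sender, and replace the complete graph by a multi-hop graph of bounded degree. On rings, grids of fixed dimension and expanders, we prove that every time-triggered schedule has a cost per edge of order at least $\log N$, whatever its load and medium access protocol. On these graphs, a hierarchical TDMA schedule with addressed packets attains the optimal order $1/\rho+\log N$ at every per-agent load $\rho\le1$. In contrast, a decentralized event-triggering rule over pure ALOHA attains the optimal order $1/\rho$ on every connected bounded-degree graph with at least five agents. For this input and the three graph families, the advantage of event-triggering is therefore of order $1+\rho\log N$.

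**Keywords:** Event-triggered control, Multi-agent systems, Consensus, Multi-hop networks, Performance limits.

## 1. Introduction

For a noisy integrator with impulsive inputs, Åström and Bernhardsson (2002) showed that event-triggered control (ETC) has one third of the cost of time-triggered control (TTC) at the same average rate. Rabi and Johansson (2009) and Blind and Allgöwer (2013) found that packet loss and delay can cancel this gain when several loops share a medium. The outcome then depends on the medium access control (MAC) protocol.

Meister et al. (2023) carried this analysis over to consensus on a complete graph. In their model, the transmission time adds the constant $1$ to the normalized cost, whatever the number of agents. They conclude that TTC with time division multiple access (TDMA) beats level-triggered ETC with pure ALOHA at high loads and in large networks, and they name other topologies as future work. Meister et al. (2024) treat all connected graphs without delays, where the TTC cost per edge does not depend on the graph. They leave delays on non-complete graphs open.

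We determine how far these findings extend when the input of Meister et al. (2023) is used between neighbors in a multi-hop graph, with packets that carry the sender's current state. Our contribution has three parts.

- For every TTC scheme and MAC protocol, the normalized cost is at least a graph parameter $\kappa(G)$. It equals $1$ on complete graphs and is of order $\log N$ on rings, grids of fixed dimension and bounded-degree expanders.
- On these three families, a TDMA schedule with addressed packets attains the optimal TTC order $1/\rho+\log N$ at every per-agent load $\rho\le1$.
- On every connected bounded-degree graph with $N\ge5$, a new triggering rule with pure ALOHA attains the order $1/\rho$, which no scheme can improve. Under this rule, an agent transmits when its state *returns* to the value it last received.

Thus, on the three families, the advantage of the best ETC scheme is unbounded, and its order grows with both the load and the number of agents. The gap concerns this particular input; see Remark 15.

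We borrow two ideas. Tracing states backward in time is the duality of the voter model (Holley and Liggett, 1975). Summing cut sizes over scales, and the dyadic spanning tree of the grid, come from tree embeddings (Alon et al., 1995; Bartal, 1996). A logarithmic bound is also known for the worst-case skew of neighboring clocks (Lenzen et al., 2010). It relies on adversarial drifts and delays, whereas ours concerns the mean-square error on an average edge, with independent noise and a known delay.

Section 2 describes the model. Section 3 proves the lower bounds and introduces the triggering rule, and Section 4 proves the upper bounds for TDMA and pure ALOHA. Section 5 compares the bounds on specific graphs, and Section 6 concludes.

## 2. Setup and Problem Formulation

Let $G=(V,\mathcal E)$ be a connected undirected graph with $N\ge2$ agents, degrees at most $D$ and Laplacian $L$. We write $\mathcal N_i$ for the neighbors of agent $i$ and $\operatorname{dist}$ for the hop distance. The agents obey

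$$\mathrm dx_i=u_i\,\mathrm dt+\mathrm dv_i, \tag{1}$$

where the $v_i$ are independent standard Brownian motions. The initial states are deterministic and need not agree. The cost and the normalized cost are

$$J=\limsup_{M\to\infty}\frac1M\int_0^M\mathbb E[x^\top Lx]\,\mathrm dt,\qquad \tilde J=\frac{J}{2|\mathcal E|\tau}, \tag{2}$$

where $x^\top Lx=\sum_{\{i,j\}\in\mathcal E}(x_i-x_j)^2$ and $\tau>0$ is the transmission time.

Let $t^j_k$ be the start time of packet $k$ of agent $j$, and let $\mathcal A^j_i$ index the packets of $j$ that $i$ receives. We use the input of Meister et al. (2023), with the delay $\tau$ that it has under both of their protocols:

$$u_i(t)=\sum_{j\in\mathcal N_i}\sum_{k\in\mathcal A^j_i}\delta(t-t^j_k-\tau)\,\big(x_j(t^j_k)-x_i(t^j_k)\big). \tag{3}$$

States are taken to be right-continuous. The network is described by two assumptions.

**Assumption 1.** A packet that agent $j$ starts at time $s$ carries $x_j(s)$ and occupies the medium during $[s,s+\tau)$. It is addressed to a subset of $\mathcal N_j$ chosen at time $s$. A *broadcast* is addressed to all of $\mathcal N_j$.

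**Assumption 2.** An addressee $i$ receives the packet, at time $s+\tau$, if and only if no other packet from an agent in $\mathcal N_i\cup\{i\}$ overlaps it.

For broadcasts on a complete graph, this is the channel of Meister et al. (2023), and (2) is their normalization. We do not need their side channel that announces transmissions.

A *scheme* generates a *schedule*, consisting of start times, senders and addressees. It must be causal with respect to a filtration in which $v$ is an $N$-dimensional Brownian motion. The number $n(M)$ of packets started in $[0,M]$ must have finite mean. The *load* of a scheme is

$$\limsup_{M\to\infty}\frac{\tau\,\mathbb E[n(M)]}{NM}.$$

We measure load per agent because distant agents can transmit at the same time.

A scheme is *time-triggered* if its schedule is independent of $v$. This includes periodic, aperiodic and randomized triggering, under any MAC protocol that does not use the states. Let $\tilde J^*_{\rm TT}(\rho)$ be the infimum of $\tilde J$ over time-triggered schemes of load at most $\rho$. Let $\tilde J^*_{\rm ET}(\rho)$ be the same infimum over all schemes, including centralized ones.

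## 3. Cost Analysis for Triggering Schemes

A packet no longer resets the whole network, so the cost cannot be computed from one inter-event interval. Instead, we trace each state back to the noise that produced it.

### 3.1 General Cost Analysis

Define the *lineage* $\gamma_{i,t}:[0,t]\to V$ recursively. If $i$ has received nothing by time $t$, set $\gamma_{i,t}\equiv i$. Otherwise, let the last packet it received have sender $j$ and start time $s$. Set $\gamma_{i,t}=i$ on $(s,t]$ and $\gamma_{i,t}=\gamma_{j,s}$ on $[0,s]$.

**Lemma 3.** *Every scheme has the following properties.*

(a) *With the integrals read as finite sums of increments,*

$$x_i(t)=x_{\gamma_{i,t}(0)}(0)+\sum_{a\in V}\int_0^t\mathbf 1\{\gamma_{i,t}(s)=a\}\,\mathrm dv_a(s).$$

(b) *We have $\operatorname{dist}(i,\gamma_{i,t}(s))\le\lfloor(t-s)/\tau\rfloor$.*

(c) *Let $s\le t-\tau$ and $a=\gamma_{i,t}(s)$. Traced backward from $s$, the lineage leaves $a$ through the latest packet that starts before $s$ and is received by $a$, if there is one. In particular, lineages that meet at such a time $s$ agree on $[0,s]$.*

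*Proof.* Packets received by one agent do not overlap. Hence, if the last packet received by $i$ was started by $j$ at time $s$, the only jump of $x_i$ in $(s,t]$ is the one at $s+\tau$. By (3),

$$x_i(t)=x_j(s)+v_i(t)-v_i(s),\qquad s\le t-\tau. \tag{4}$$

Induction gives (a) and (b).

For (c), the lineage arrived at $a$ at some time $s'\ge s$, and it leaves through the last packet that $a$ received by $s'$. This packet starts before $s$. Either $s'=t\ge s+\tau$, or $a$ itself starts a packet at $s'$. In both cases, every packet that starts before $s$ and is received by $a$ has ended by $s'$. ∎

The next bound accounts for the limited load.

**Lemma 4.** *Every scheme of load at most $\rho>0$ satisfies $\tilde J\ge 1/(16D^2\rho)$.*

*Proof.* For an edge $\{i,j\}$, let $y=x_i-x_j$, and let $n_{ij}(M)$ count the jumps of $y$ in $[0,M]$. Itô's formula for $-\cos(\omega y)$ gives

$$\omega^2\,\mathbb E\int_0^M\cos(\omega y)\,\mathrm dt\le2+2\,\mathbb E[n_{ij}(M)].$$

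Each packet affects at most $D^2$ edges, and $N\le2|\mathcal E|$. Use $\cos z\ge1-z^2/2$, average over the edges, divide by $M$ and let $M\to\infty$. This yields

$$\omega^2\le\omega^4\tau\tilde J+4D^2\rho/\tau.$$

The choice $\omega^2=8D^2\rho/\tau$ proves the claim. ∎

### 3.2 Time-Triggered Control

A map $f:V\to V$ *separates* an edge $\{i,j\}$ if $f(i)\ne f(j)$. Let $\beta(m)$ be the smallest fraction of edges separated by a map with $\operatorname{dist}(i,f(i))\le m$ for all $i$. Define

$$\kappa(G)=\sum_{m\ge0}\beta(m).$$

Note that $\beta(0)=1$ and that $\beta(m)=0$ for $m\ge N-1$.

**Theorem 5.** *Let agents (1) be controlled by the input (3). Every time-triggered scheme, at any load, satisfies*

$$\tilde J\ge\kappa(G).$$

*Proof.* Let $c_t(i,j)$ be the Lebesgue measure of $\{s\le t:\gamma_{i,t}(s)\ne\gamma_{j,t}(s)\}$. Given the schedule, the lineages are deterministic and $v$ is still a Brownian motion. Lemma 3(a) therefore gives

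$$\mathbb E\big[(x_i(t)-x_j(t))^2\,\big|\,\text{schedule}\big]=2c_t(i,j)+\big(x_{\gamma_{i,t}(0)}(0)-x_{\gamma_{j,t}(0)}(0)\big)^2. \tag{5}$$

By Lemma 3(b), the map $i\mapsto\gamma_{i,t}(t-u)$ separates at least $|\mathcal E|\beta(\lfloor u/\tau\rfloor)$ edges. For $t\ge N\tau$, it follows that

$$\sum_{\{i,j\}\in\mathcal E}c_t(i,j)\ge|\mathcal E|\int_0^t\beta(\lfloor u/\tau\rfloor)\,\mathrm du=|\mathcal E|\,\tau\,\kappa(G).$$

Insert this into (5) and (2). ∎

On a complete graph $\kappa(G)=1$, which is exactly the delay term of Meister et al. (2023). Schedules with a short period can be much worse than Theorem 5 requires.

**Proposition 6.** *On a ring with $N\ge64$, every deterministic schedule with period $P\le N\tau/6$ satisfies $\tilde J\ge N\tau/(36P)$. A deterministic schedule of any period in which each agent transmits at most once per period satisfies $\tilde J\ge\sqrt N/48$.*

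*Proof.* Take a large $t$ such that no packet starts at $t-\tau$. By Lemma 3(c) and periodicity, there is a map $f$ with $\gamma_{i,t}(t-\tau-mP)=f^m(i)$ whenever $t-\tau-mP\ge\tau$. If no iterate of $f$ is constant, then $\sum_{\mathcal E}c_t\ge t-2\tau-P$, which exceeds the bound below for large $t$.

Otherwise, let $Q\le N$ be minimal such that $f^Q$ is constant. The sets $f^m(V)$ decrease strictly up to $m=Q$. Hence $f^m$ takes at least $Q-m+1$ values and separates at least $Q-m$ edges. Lemma 3(b) gives $1+QP/\tau\ge\lfloor N/2\rfloor$, so $Q\ge N\tau/(3P)\ge2$. Thus

$$\sum_{\mathcal E}c_t\ge\frac{PQ(Q-1)}2\ge\frac{N^2\tau^2}{36P},$$

and (5) proves the first claim.

In the second claim, the load is at most $\tau/P$, so Lemma 4 gives $\tilde J\ge P/(64\tau)$. This suffices if $P>N\tau/6$. Otherwise, take the geometric mean of the two bounds. ∎

### 3.3 Event-Triggered Control

Under TTC, every hop of a lineage adds the noise that the sender has accumulated. An event-triggered sender can wait until this noise vanishes.

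Let $z_i(t)$ be the value in the last packet that agent $i$ has received, with $z_i=x_i(0)$ before the first reception. Each agent has an independent Poisson clock of rate $\rho/\tau$. A tick at time $s$ opens the window $[s,s+\tau/\rho]$. The agent broadcasts at the first time in this window at which

$$x_i(t)=z_i(t), \tag{6}$$

and lets the window expire if there is no such time. Windows that select the same instant produce one packet. We call this rule *return-triggering*. It uses no acknowledgments, no carrier sensing and no knowledge of the graph.

**Fact 7.** *Return-triggering has load at most $\rho$, and every packet of agent $j$ carries the current value of $z_j$. The error $e_i=x_i-z_i$ satisfies*

$$e_i(t)=v_i(t)-v_i(s),$$

*where $s$ is the start time of the last packet received by $i$, or $s=0$ if there is none.*

*Proof.* Each tick causes at most one packet. The other statements are (6) and (4). ∎

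The values $z_i$ thus travel through the network without collecting noise. It remains to show that each agent receives packets often enough.

## 4. Medium Access Control Protocols

We pair TTC with TDMA and ETC with pure ALOHA, as Meister et al. (2023) do.

### 4.1 Time Division Multiple Access

By (5), a good schedule makes neighboring lineages merge quickly. We move all lineages toward the root of a spanning tree at two different speeds, so that they can catch up with each other. The following lemma supplies the pattern of speeds.

Let $K=\lceil\log_2N\rceil$, and let $\nu(a)$ be the largest $k\le K$ such that $2^k$ divides $a$. For integers $r$ and $m$, define

$$g_r(m)=\begin{cases}m-2,&\nu(r-m)<\nu(m-2r),\\ m-1,&\text{otherwise.}\end{cases}$$

These maps have period $2^K$ in $r$.

**Lemma 8.** *Let $I$ consist of $\mu+1$ consecutive integers. Let $W_I(r)$ be the least $n\ge0$ for which $g_{r-n+1}\circ\dots\circ g_r$ is constant on $I$, truncated at $2^K$. The mean of $W_I(r)$ over one period of $r$ is at most $2+6\mu K$.*

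*Proof.* Put $a=r-m$ and $b=m-2r$. The step $(r,m)\mapsto(r-1,g_r(m))$ increases $a$ by one if $\nu(a)<\nu(b)$, and increases $b$ by one otherwise. The other coordinate is unchanged.

For $k\le K$, a coordinate divisible by $2^k$ is therefore not increased unless the other is also divisible by $2^k$. So the walk reaches the corner $2^k(\lceil a/2^k\rceil,\lceil b/2^k\rceil)$ in fewer than $2^{k+1}$ steps. All walks start with $a+b=-r$, so walks with the same corner reach it simultaneously.

The corners for $m$ and $m+1$ differ only if $2^k$ divides $r-m-1$ or $m-2r$. This happens for a fraction at most $3\cdot2^{-k}$ of all $r$. Hence $W_I\ge2^{k+1}$ for a fraction at most $3\mu2^{-k}$. Now average the inequality

$$W_I\le2+\sum_{k=0}^{K-1}2^{k+1}\mathbf 1\{W_I\ge2^{k+1}\}.\qquad∎$$

For a rooted spanning tree of $G$, let $h_i$ be the depth of agent $i$. Let $\lambda_{ij}$ be the tree distance, and put $h_{ij}=|h_i-h_j|$. Denote the averages of $\lambda_{ij}$ and $h_{ij}$ over $\mathcal E$ by $\bar\lambda$ and $\bar h$.

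**Theorem 9.** *For every rooted spanning tree and every $\rho\in(0,1]$, there is a deterministic periodic schedule of addressed packets, without losses and of load at most $\rho$, such that*

$$\tilde J\le2(D^2+1)\left(\frac9\rho+\bar\lambda+46\,(1+\bar h)\lceil\log_2N\rceil\right).$$

*Proof.* **Schedule.** Color the agents with $\chi=D^2+1$ colors so that agents within distance two have different colors. A *frame* consists of $\chi$ slots of length $\tau$. In each frame, some non-root agents are *readers*. Each parent of a reader transmits in the slot of its color and addresses its children that are readers. By Assumption 2, no packet is lost.

Let $B=\lceil2/\rho\rceil$ and fix a shift $\theta\in\{0,\dots,B-1\}$. Agent $i$ has *level* $\ell_i=h_i+\theta$ and lies in *layer* $m_i=\lceil\ell_i/B\rceil$. A *sweep* of a set of layers consists of $B$ frames. In its $q$-th frame, the readers are the non-root agents of level $(m-1)B+q$, for all layers $m$ in the set.

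Round $r\ge0$ occupies $[rH,(r+1)H)$, where $H=2B\chi\tau$. It first sweeps the layers $m-1$ for which $g_r(m)=m-2$, and then sweeps all layers. Each agent transmits at most twice per round, so the load is at most $\rho$.

**Lineages.** For the analysis, continue the tree above its root by a fictitious infinite path that follows the same rules. A true lineage is then the extended lineage stopped at the root.

Since $B\ge2$, a reader and its parent are never readers in the same frame. Backward in time, a sweep therefore moves a lineage in a swept layer $m$ to its ancestor of level $(m-1)B$, and leaves all other lineages in place. Consequently, round $r$ moves a lineage in layer $m$ to its ancestor of level $g_r(m)B$, which lies in layer $g_r(m)$.

During $n\ge1$ complete rounds, a lineage climbs at least $(n-1)B$ levels. For large $t$, all true lineages thus reach the root, the last term in (5) vanishes, and $c_t$ is periodic in $t$.

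**Cost of an edge.** Fix $\{i,j\}\in\mathcal E$ and a large time $t=(r+1)H+u$ with $0\le u<H$. Let $q$ be the position of the current frame within its sweep. At time $(r+1)H$, both lineages lie in layers from

$$I=\{\min(m_i,m_j)-2,\dots,\max(m_i,m_j)\},$$

for which $\mu\le h_{ij}/B+3$.

Call $(\theta,u)$ *critical* if some integer between $\ell_i$ and $\ell_j$, inclusive, is congruent to $0$ or $q$ modulo $B$. If it is not critical, then $i$ and $j$ lie in one layer and on the same side of its $q$-th level. Their lineages then lie in one layer at time $(r+1)H$. Put $W=W_I(r)$ in the critical case and $W=0$ otherwise.

Go back $W+1+\lceil\lambda_{ij}/B\rceil$ further rounds. Both lineages have then climbed at least $\lambda_{ij}$ levels, so both are at common ancestors of $i$ and $j$. If $W<2^K$, they have the same level and hence coincide. If $W=2^K$, both have passed the root. In either case,

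$$c_t(i,j)\le H\,(3+W+\lambda_{ij}/B).$$

For fixed $u$, the fraction of critical shifts is at most $\min\{1,2(h_{ij}+1)/B\}$. Neither criticality nor $I$ depends on $r$. By Lemma 8, the mean of $W$ over $r$ and $\theta$ is at most

$$\min\Big\{1,\frac{2(h_{ij}+1)}B\Big\}\Big(2+18K+\frac{6Kh_{ij}}B\Big)\le\frac{46K(h_{ij}+1)}B.$$

The mean of $c_t(i,j)/\tau$ over $t$ and $\theta$ is therefore at most $2\chi\big(3B+\lambda_{ij}+46K(h_{ij}+1)\big)$. Average over the edges, use $B\le3/\rho$, and choose the best $\theta$. ∎

### 4.2 Pure ALOHA

Under pure ALOHA, a packet is sent as soon as it is triggered. The main difficulty for return-triggering is that a Brownian motion avoids a given value for a time $y$ with probability of order $y^{-1/2}$, so its mean return time is infinite. We show that a long silence requires five nearby agents to make such excursions together. This improves the exponent to almost $5/2$, and any exponent above $2$ gives a bounded cost.

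By Brownian scaling, we may take $\tau/\rho$ as the unit of time. The clocks then have rate one, the windows have length one, and $\tau=\rho\le1$. Let $(\mathcal F_t)$ be the augmented filtration of the noises and clocks.

Call agent $j$ *clean* at time $t$ if $e_j(t)=0$ and either $j$ starts a packet at $t$ or no neighbor of $j$ started a packet in $(t-\tau,t)$. Every sender is clean when it starts a packet. If $j$ is clean at $t$, then no packet started before $t$ is received by $j$ after $t$. Hence, for all $t'\ge t$,

$$e_j(t')=v_j(t')-v_j(s)\quad\text{for some }s\in[t,t']. \tag{7}$$

Fix a connected set $S$ of at least two agents. Let $S^+$ consist of $S$ and its neighbors, and put $\Lambda=3|S|+5$. A *clean time* is a time at which some agent of $S^+$ is clean. Set $\sigma_0=0$, and let $\sigma_{k+1}$ be the first clean time in $[\sigma_k+\Lambda,\infty)$.

Packet starts are locally finite and the errors are right-continuous, so these infima are attained and are stopping times. They are also almost surely finite. Otherwise $S^+$ would eventually be silent, and $e_j$ for $j\in S$ would eventually equal $v_j$ minus a constant. It would then have arbitrarily late zeros, which would be clean times.

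**Lemma 10.** *There are $p>0$, depending only on $D$ and $|S|$, and events $A_k\in\mathcal F_{\sigma_k+\Lambda}$ with $\mathbb P(A_k\mid\mathcal F_{\sigma_k})\ge p$, on which the following holds at time $\sigma_k+\Lambda$. Every agent of $S$ has received a packet started after $\sigma_k$, the values $z_j$ for $j\in S$ agree, and no packet from $S$ is in transit.*

*Proof.* Measure time from $\sigma_k$. Choose, by a fixed rule, an agent $j_0\in S^+$ that is clean at time $0$. Enumerate $S'=S\cup\{j_0\}$ as $j_0,j_1,\dots$ so that each later agent has an earlier neighbor. Put $b_l=2+3l$ and $w_l(u)=v_{j_l}(\sigma_k+u)-v_{j_l}(\sigma_k)$. Let $A_k$ be the following event.

1. During $(0,\Lambda]$, the clock of each $j_l$ ticks exactly once, in $(b_l,b_l+\frac12)$, and no other clock within distance two of $S$ ticks.
2. Each $w_l$ stays in $(-1,1)$ on $[0,b_l+\frac12]$ and takes both values $\pm1$ on $[b_l+\frac12,b_l+1]$.

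The strong Markov property gives the lower bound $p$.

On $A_k$, consider the agents within distance two of $S$. Their packets from windows opened by time $0$ have ended by time $2$. Their only other packets up to time $\Lambda$ are at most one from each $j_l$, lying within $(b_l,b_l+3)$. These do not overlap, so each is received by all neighbors of its sender in $S'$.

We show by induction that each $j_l$ does transmit. This agent receives nothing in $(b_l,b_l+1]$. On that interval, $e_{j_l}=w_l-w_l(s)$ for a fixed $s\in[0,b_l]$. For $l=0$ this follows from (7). For $l\ge1$ it follows from Fact 7, since an earlier neighbor has transmitted. By condition 2, the error vanishes somewhere in $[b_l+\frac12,b_l+1]$. This interval lies in the window of $j_l$, so $j_l$ transmits.

By the same induction and Fact 7, all these packets carry the value sent by $j_0$. Every agent of $S'$ has a neighbor in $S'$ and so receives one of them. ∎

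Call an index $k$ *good* if $k=0$ or $A_k$ occurs. Let $k'$ be the first good index after $k$, which is almost surely finite, and define

$$Y_k=\mathbf 1\{k\text{ is good}\}\,(\sigma_{k'}-\sigma_k).$$

In the rest of this section, $C$ denotes constants that depend only on $D$.

**Lemma 11.** *If $|S|=5$, then $\mathbb P(Y_k>y)\le Cy^{-12/5}$ for all $k\ge0$ and $y\ge1$.*

*Proof.* Put $q=\lceil3p^{-1}\ln y\rceil$ and $T=y/q$. We may assume that $y$ is so large that $T\ge2(\Lambda+1)$. By Lemma 10,

$$\mathbb P(k'>k+q)\le(1-p)^q\le y^{-3}.$$

Suppose that $Y_k>y$ and $k'\le k+q$. Then $k$ is good, and $\sigma_{l+1}-\sigma_l>T$ for some $l\in\{k,\dots,k+q-1\}$. Put $t^*=\sigma_l+T$. Every clean time in $[\sigma_k,t^*]$ lies in one of the intervals $[\sigma_n,\sigma_n+\Lambda)$ with $k\le n\le l$.

Fix $j\in S$. Let $s$ be the start time of the last packet that $j$ has received by $t^*$, or $s=0$ if there is none. Then $s$ is a clean time, and $s\ge\sigma_k$ because $k$ is good. Let $s'$ be the last time in $[s,t^*]$ at which $v_j=v_j(s)$.

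We claim that $[s,s']$ contains a clean time within distance one of $s'$. If $s'\le s+1$, take $s$. Otherwise $e_j(s')=0$ by Fact 7. Then either $j$ is clean at $s'$, or a neighbor of $j$ started a packet in $(s'-1,s')$. This proves the claim.

It follows that $s'\in[\sigma_{n_j},\sigma_{n_j}+\Lambda+1]$ for some $n_j\in\{k,\dots,l\}$. Since $\sigma_{n_j}+T\le t^*$, the process

$$v_j(\sigma_{n_j}+\cdot)-v_j(\sigma_{n_j}) \tag{8}$$

omits on $(\Lambda+1,T]$ a value that it took on $[0,\Lambda+1]$.

A continuous path with this property must omit the maximum or the minimum of its initial piece. A Brownian motion misses a level at distance $a$ for a time $u$ with probability at most $a/\sqrt u$. So, for a Brownian motion, the property has probability at most $C/\sqrt T$.

For each deterministic choice of $(n_j)_{j\in S}$, the five processes (8) are *independent* Brownian motions, although their starting times are dependent. This follows from Knight's theorem (Revuz and Yor, 1999, Theorem V.1.9). It states that pairwise orthogonal continuous local martingales, starting at zero and with infinite total quadratic variation, become independent Brownian motions when each is time-changed by the inverse of its own quadratic variation. We apply it to $\int_0^\cdot\mathbf 1\{u>\sigma_{n_j}\}\,\mathrm dv_j(u)$ for $j\in S$.

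A union bound over the at most $q^5$ choices gives

$$\mathbb P(Y_k>y)\le y^{-3}+Cq^5T^{-5/2}=y^{-3}+Cq^{15/2}y^{-5/2}\le Cy^{-12/5}.\qquad∎$$

**Theorem 12.** *Let $G$ be connected, with $N\ge5$ and degrees at most $D$, and let $\rho\in(0,1]$. For agents (1) with input (3), return-triggering with pure ALOHA has load at most $\rho$ and satisfies*

$$\limsup_{M\to\infty}\frac1M\int_0^M\mathbb E[(x_i-x_j)^2]\,\mathrm dt\le\frac{C\tau}\rho\qquad\text{for all }i,j\in V.$$

*In particular, $\tilde J\le C/\rho$, where $C$ depends only on $D$.*

*Proof.* We continue in scaled time. First apply Lemma 10 with $S=V$. Almost surely some $A_k$ occurs, and by Fact 7 all values $z_j$ then agree forever. The $z_j$ take values among the initial states, so dominated convergence gives $\mathbb E[(z_i(t)-z_j(t))^2]\to0$. Since

$$(x_i-x_j)^2\le3e_i^2+3e_j^2+3(z_i-z_j)^2,$$

it remains to bound the time average of $\mathbb E[e_i^2]$.

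Choose a connected set $S$ of five agents that contains $i$. Let

$$X_k(u)=\sup_{s\le u}|v_i(\sigma_k+s)-v_i(\sigma_k)|.$$

If $k$ is good, Fact 7 and Lemma 10 give $|e_i|\le2X_k(Y_k+\Lambda)$ on $[\sigma_k+\Lambda,\sigma_{k'}+\Lambda]$. These intervals cover $[\Lambda,\infty)$, and $\sigma_k\ge k\Lambda$. Hence

$$\int_0^M\mathbb E[e_i^2]\,\mathrm dt\le C+4\sum_{k\le M/\Lambda}\mathbb E\big[Y_kX_k(Y_k+\Lambda)^2\big].$$

The variable $Y_k$ is either zero or at least $\Lambda$. We split its range dyadically and use Hölder's inequality, $\mathbb E[X_k(u)^{20}]^{1/10}\le Cu$, and Lemma 11:

$$\begin{aligned}\mathbb E\big[Y_kX_k(Y_k+\Lambda)^2\big]&\le\sum_{y=1,2,4,\dots}2y\;\mathbb E\big[X_k(2y+\Lambda)^{20}\big]^{1/10}\,\mathbb P(Y_k>y)^{9/10}\\&\le C\sum_{y=1,2,4,\dots}y^{2-54/25}\le C.\end{aligned}$$

So the long-run average of $\mathbb E[e_i^2]$ is at most $C$. Undoing the scaling multiplies this bound by $\tau/\rho$. ∎

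## 5. Evaluation for Specific Topologies

We now evaluate the bounds analytically. A graph is an *$\eta$-expander* if every set $U$ of at most $N/2$ agents has at least $\eta|U|$ outgoing edges.

**Theorem 13.** *Let agents (1) be controlled by the input (3) under Assumptions 1 and 2. Let $N\ge5$, and let $G$ be a ring, a grid $\{0,\dots,n-1\}^d$, or an $\eta$-expander with degrees at most $D$. Uniformly in $N$ and $\rho\in(0,1]$,*

$$\tilde J^*_{\rm TT}(\rho)=\Theta\Big(\frac1\rho+\ln N\Big),\qquad\tilde J^*_{\rm ET}(\rho)=\Theta\Big(\frac1\rho\Big),\qquad\frac{\tilde J^*_{\rm TT}(\rho)}{\tilde J^*_{\rm ET}(\rho)}=\Theta(1+\rho\ln N).$$

*The constants depend only on $d$ for grids, and on $D$ and $\eta$ for expanders. On every connected graph with $N\ge5$ and degrees at most $D$, the ratio is $O(1+\rho\ln^2N\ln\ln N)$, with a constant depending only on $D$.*

*Proof.* Lemma 4 and Theorem 12 give the order of $\tilde J^*_{\rm ET}$. For $\tilde J^*_{\rm TT}$, we use Lemma 4 and Theorems 5 and 9. It suffices to show that $\kappa(G)=\Omega(\ln N)$ and to find a tree with $\bar h\le1$ and $\bar\lambda=O(\ln N)$. Recall that $\kappa(G)\ge1$. Below, $f$ is any map that moves each agent by at most $m$ hops.

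*Rings.* Each fiber of $f$ has at most $2m+1$ agents, so $f$ separates at least $N/(2m+1)-1$ edges. Therefore

$$\kappa(G)\ge\sum_{2m+1\le N}\Big(\frac1{2m+1}-\frac1N\Big)\ge\frac12\ln N-1.$$

A breadth-first tree has $\bar h\le1$ and $\bar\lambda\le2$.

*Grids.* A fiber of $f$ meets each axis-parallel line in at most $2m+1$ agents. The same count on each line gives $\kappa(G)\ge\frac12\ln n-1$.

Define the parent of $a\ne0$ by subtracting one from a nonzero coordinate of smallest 2-adic valuation. The depth is the sum of the coordinates, so $\bar h=1$. As in Lemma 8, the path from $a$ to the root reaches $2^k\lfloor a/2^k\rfloor$ within $d2^k$ steps.

Consider an edge whose varying coordinate goes from $c-1$ to $c$, where $c$ has valuation $k$. Its endpoints lie in one dyadic cube of side $2^{k+1}$, so their tree distance is at most $4d2^k$. Such edges form a fraction at most $2^{-k}$ of all edges. Hence $\bar\lambda\le4d(1+\log_2n)$.

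*Expanders.* If $(D+1)^m\le N/2$, every fiber of $f$ has at most $N/2$ agents. Then $f$ separates at least $\eta N/2$ of the at most $DN/2$ edges. Hence

$$\kappa(G)\ge\frac\eta D\log_{D+1}\frac N2.$$

Balls grow by a factor of at least $1+\eta/D$ per hop until they contain more than $N/2$ agents. The diameter is thus $O(\ln N)$, and a breadth-first tree suffices.

*General graphs.* Abraham and Neiman (2019) proved that every connected graph has a spanning tree with $\bar\lambda=O(\ln N\ln\ln N)$. Since $\bar h\le\bar\lambda$, Theorem 9 and Lemma 4 give the last claim. ∎

The preprint of Hajiaghayi (2026) provides trees with $\bar\lambda=O(\ln N)$, which removes the factor $\ln\ln N$.

On a complete graph, the cost (2) can also be read as a sum over all pairs of agents. For this reading, the same arguments are tight on every bounded-degree graph.

**Corollary 14.** *Replace $\mathcal E$ in the cost (2) by the set of all pairs, and keep $G$ as the communication graph. Let $N\ge5$ and $\rho\in(0,1]$, and let $R$ be the mean hop distance between distinct agents. Then $\tilde J^*_{\rm TT}(\rho)=\Theta(1/\rho+R)$ and $\tilde J^*_{\rm ET}(\rho)=\Theta(1/\rho)$, with constants depending only on $D$.*

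*Proof.* A packet affects a fraction at most $2D/N$ of all pairs, so the proof of Lemma 4 still applies. Theorem 12 already covers all pairs.

For TTC and large $t$, Lemma 3(b) gives $c_t(i,j)\ge\tau\operatorname{dist}(i,j)/2$. Conversely, use the schedule of Theorem 9 on a breadth-first tree whose root has the smallest mean distance to the other agents. The mean depth is then at most $R$. The lineage of $i$ reaches the root within time $H(3+h_i/B)$, so $c_t(i,j)\le2\chi\tau(3B+h_i+h_j)$. Both bounds now follow from (5). ∎

**Remark 15.** The TTC lower bounds are limits of the input (3) with packets that carry the sender's current state. They say nothing about averaging inputs. They also do not cover packets that relay a stored value unchanged, as in the flooding scheme of Meister et al. (2024). Return-triggering obtains the effect of such relaying through the timing of transmissions alone.

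## 6. Conclusion

For the reset input of Meister et al. (2023), a delay penalty that is independent of the network size does not carry over to general multi-hop graphs. On rings, grids of fixed dimension and bounded-degree expanders, every time-triggered scheme pays a penalty of order at least $\log N$, and addressed TDMA attains this order. Return-triggering avoids the penalty with uncoordinated broadcasts. At any fixed load, it therefore beats every time-triggered scheme on these graphs once $N$ is large enough.

Two questions remain open. The constant in Theorem 12 is very large, so our proof gives no practical estimate of the network size at which return-triggering starts to win. Moreover, the largest gap over all bounded-degree graphs is located only between the orders $\log N$ and, with the trees of Hajiaghayi (2026), $\log^2N$.
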